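\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cls}[1]{\mathsf{#1}}
\newcommand{\TC}{\cls{TC}}
\newcommand{\PT}{\cls{P}}
\newcommand{\CH}{\cls{CH}}
\newcommand{\VP}{\cls{VP}}
\newcommand{\poly}{\cls{poly}}
\newcommand{\AHAT}{\cls{AHAT}}
\newcommand{\SMAT}{\cls{SMAT}}
\newcommand{\SSR}{\mathrm{SSR}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softsign}{softsign}
\DeclareMathOperator{\Load}{Load}

\title{Exact Transformers, Sums of Square Roots, and the Permanent}
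\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under exact arithmetic, average-hard attention transformers are known to be in $\cls{DLOGTIME}$-uniform $\TC^0$ if they have no layer normalization, and softmax-attention transformers if their outputs stay $2^{-O(\poly(n))}$ away from zero. We show what it would take to drop these conditions. Our transformers have rational weights, future masking and no position embeddings, and they accept when their output is positive. First, the sum-of-square-roots problem reduces, in zero-error randomized polynomial time, to the language of a single three-layer transformer with uniform attention, ReLUs and standard post-norm layer normalization. Second, for softmax-attention transformers with the softsign activation and no layer normalization, an upper bound of $\TC^0$, or even $\PT$, would derandomize polynomial identity testing at every constant depth. Third, if the nonzero outputs of every such softsign transformer have magnitude at least $2^{-O(\poly(n))}$, then the permanent has no constant-free circuits of polynomial size and formal degree. These results are barriers to upper bounds. They do not place any transformer outside $\TC^0$.
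\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Results on transformers computed exactly. A transformer is \emph{well separated} if its nonzero outputs have magnitude at least $2^{-O(\poly(n))}$. Here $\SSR$ is the sum-of-square-roots problem and PIT is polynomial identity testing.}
\label{tab:results}
\begin{center}\small
\begin{tabular}{lcccl}
\toprule
& attention & activation & layer norm & result \\
\midrule
\citet{chiang} & average-hard & ReLU & no & in $\TC^0$ \\
\citet{chiang} & softmax & ReLU & yes & well separated $\Rightarrow$ in $\TC^0$ \\
\midrule
Corollary~\ref{cor:ssr} & uniform & ReLU & yes & in $\PT$ $\Rightarrow$ $\SSR\in\cls{ZPP}$ \\
Corollary~\ref{cor:pit} & softmax & softsign & no & all in $\PT$ $\Rightarrow$ constant-depth PIT in $\PT$ \\
Theorem~\ref{thm:permanent} & softmax & softsign & no & all well separated $\Rightarrow$ $\Per\notin\VP^0$ \\
\bottomrule
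\end{tabular}
\end{center}
\end{table}

A central limitation of transformers is that they lie in the circuit class $\TC^0$. Unless $\TC^0=\cls{NC}^1$, this keeps them from solving problems such as Boolean formula evaluation. The bound was first proved for arithmetic with $O(\log n)$ bits, where $n$ is the input length \citep{merrill-saturated,merrill-logic}. \Citet{chiang} asked whether it survives for transformers as they are mathematically defined, over the real numbers, and gave two positive answers (Table~\ref{tab:results}). Exact average-hard attention transformers ($\AHAT$s) with rational weights are in $\TC^0$ if they have no layer normalization. Exact softmax-attention transformers ($\SMAT$s) are in $\TC^0$ if they accept and reject with margin $2^{-O(\poly(n))}$.

Later work leaves both conditions in place. \Citet{svete} characterize padded transformers at up to polynomial precision. \Citet{dooley} treat exact $\SMAT$s with no margin, but they bound the VC dimension, which does not bound the cost of evaluation. Since $2^{-O(\poly(n))}$ is so small, one might expect the margin condition to be a technicality, to be removed by a more careful analysis.

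We show that removing these conditions would settle long-standing problems elsewhere in complexity theory. All our transformers have fixed rational weights, future masking and no position embeddings, and they accept when their output is positive.
\begin{itemize}
\item There is a three-layer transformer with uniform attention, ReLUs and post-norm layer normalization whose language is hard for the sum-of-square-roots problem, under zero-error randomized reductions. It is both an $\AHAT$ and a $\SMAT$. So dropping either condition would put that problem in $\cls{ZPP}$, and the Euclidean traveling salesman problem in $\cls{NP}$, which has been open since \citet{ggj}.
\end{itemize}
The known upper-bound proofs do not depend on the activation function being a ReLU. They work equally well for $\softsign(x)=x/(1+|x|)$. For $\SMAT$s with this activation and no layer normalization, we prove more.
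\begin{itemize}
\item If their languages are all in $\PT$, then polynomial identity testing is in $\PT$ for formulas of every constant depth. It follows that $\cls{NEXP}\not\subseteq\PT/\poly$ or the permanent is not in $\VP^0$.
\item If each of them has nonzero outputs of magnitude at least $2^{-O(\poly(n))}$, then the permanent is not in $\VP^0$.
\end{itemize}
Thus, proving that polynomially many bits always reveal the sign of a nonzero output of these transformers would prove the constant-free form of Valiant's conjecture.

The last result follows a line of work that derives lower bounds for the permanent from statements about explicit integers or univariate polynomials \citep{burgisser,koiran-shallow,hrubes}. Those arguments allow constants with exponentially many bits. A short input string cannot supply such constants, and they would make tiny values trivial to produce. We avoid them by using the polynomials of \citet{belov}, which have small coefficients and a root of very high multiplicity. Lower bounds on nonzero values of elementary expressions are also studied in computer algebra, as \emph{witness conjectures} \citep{hoeven}.

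\section{Background}

We write $[n]=\{1,\ldots,n\}$, and $\|x\|$ is the Euclidean norm. Throughout, $\TC^0$ means $\cls{DLOGTIME}$-uniform $\TC^0$, which is contained in $\PT$. The \emph{size} of a formula or tree is the number of bits needed to write it down, with numbers in binary.

\subsection{Transformers}

We use the architecture of \citet{vaswani} and the terminology of \citet{strobl}. Each layer has a self-attention sublayer and a two-layer feed-forward network (FFNN), both with residual connections. The output $T(w)$ is an affine function of the final vector at the last position. All weights are rational and independent of $n$, and there are no position embeddings.

Attention is future-masked, so position $t$ attends to positions $j\le t$. A head with zero query and key matrices is called \emph{uniform}. It returns the average $\frac1t\sum_{j\le t}v_j$ of its values, under softmax and average-hard attention alike.

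We consider two kinds of transformer.
\begin{itemize}
\item A \emph{standard} transformer has ReLU activations. After each residual connection, it applies layer normalization to the whole vector:
\[
x\mapsto\frac{x-\mathrm{E}[x]}{\sqrt{\mathrm{Var}[x]+c}}.
\]
Here $c>0$ is any fixed rational. We only need gain $1$ and bias $0$.
\item A \emph{softsign $\SMAT$} has the activation $\softsign(x)=x/(1+|x|)$ \citep[see][]{glorot} and no layer normalization.
\end{itemize}

\begin{definition}
The \emph{language} of a transformer $T$ is $\Lang(T)=\{w\mid T(w)>0\}$. We call $T$ \emph{well separated} if there is a $k$ such that, for every $n$ and every string $w$ of length $n$, either $T(w)=0$ or $|T(w)|\ge 2^{-kn^k}$.
\end{definition}

This is the acceptance convention of \citet{dooley}. \Citet{chiang} additionally requires $T(w)\ne0$ for all $w$, a point we return to in Section~\ref{sec:limits}. He shows that $T(w)$ can be approximated in $\TC^0$ with absolute error $2^{-O(\poly(n))}$, so the language of a well separated transformer is in $\TC^0$.

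\subsection{Numerical and algebraic problems}

The \emph{sum-of-square-roots problem} ($\SSR$) asks, given positive integers $a_1,\ldots,a_E$ and signs $\sigma_1,\ldots,\sigma_E\in\{\pm1\}$, whether $\sum_e\sigma_e\sqrt{a_e}>0$. It is in the counting hierarchy $\CH=\cls{PP}\cup\cls{PP}^{\cls{PP}}\cup\cdots$ \citep{abkm}, but to our knowledge it is not known to be in $\cls{NP}$ or $\PT/\poly$. Nor is it known that polynomially many bits separate a nonzero sum from zero \citep{eisenbrand}.

A \emph{formula} is a tree of $+$ and $\times$ gates of unbounded fan-in, whose leaves are variables or integers. \emph{Polynomial identity testing} (PIT) asks whether a formula computes the zero polynomial. For constant depth, deterministic algorithms are known that run in subexponential time \citep{lst}. We know of no polynomial-time algorithm, even for depth three.

A circuit is \emph{constant-free} if it has binary $+$ and $\times$ gates and its inputs are variables or $0,\pm1$. The \emph{formal degree} of an input is $1$, that of a sum is the maximum over its arguments, and that of a product is the sum over its arguments. The class $\VP^0$ consists of the polynomial families that have constant-free circuits of polynomial size and polynomial formal degree. Let $\Per$ be the family of $m\times m$ permanents. The constant-free form of Valiant's conjecture is that $\Per\notin\VP^0$.

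We collect the known results that we need.

\begin{theorem}\label{thm:known}
The following hold.
\begin{enumerate}[label=(\alph*),ref=\alph*]
\item\label{k:squares} Every nonnegative integer is a sum of four squares, and such a representation can be found in expected polynomial time.
\item\label{k:depth} For every $(f_m)\in\VP^0$ and $\epsilon>0$, there is a $\Delta$ such that $f_m$ has formulas of depth $\Delta$ and size $2^{O(m^\epsilon)}$.
\item\label{k:scale} Consider integers $A_{x,i}$ with $2^{O(\poly(|x|))}$ bits, where $i$ ranges over strings of length polynomial in $|x|$. If their signs and individual bits can be computed in $\CH$, then so can those of $\sum_iA_{x,i}$ and $\prod_iA_{x,i}$.
\item\label{k:collapse} If $\Per\in\VP^0$, then $\CH\subseteq\PT/\poly$.
\item\label{k:criterion} Suppose that $\Per\in\VP^0$, and that $c_m\colon\{0,1\}^{v(m)}\to\Z$ has Boolean circuits of size polynomial in $m$, with $v$ polynomially bounded. Then, for some polynomially bounded $p$, the family $2^{p(m)}\sum_{b}c_m(b)\prod_iy_i^{b_i}$ is in $\VP^0$.
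\item\label{k:nexp} If $\cls{NEXP}\subseteq\PT/\poly$, then every language in $\cls{NEXP}$ is decidable in polynomial time with an oracle for permanents of $0$--$1$ matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (\ref{k:squares}) is Lagrange's theorem, with the algorithm of \citet{rabin}. Part (\ref{k:scale}) is the exponentially scaled-up form of the fact that iterated addition and multiplication are in $\TC^0$ \citep{hesse}; see \citet{abkm} and \citet{burgisser}. Part (\ref{k:collapse}) is shown by \citet{burgisser}. Part (\ref{k:criterion}) combines Valiant's criterion with the completeness of the permanent, in the constant-free versions of \citet{koiran-cost}. Part (\ref{k:nexp}) is shown by \citet{ki}.

For (\ref{k:depth}), $f_m$ has a circuit of size $S\in O(\poly(m))$ and depth $C\log_2m$, with unbounded sums, binary products, and integer constants of polynomial length \citep{vsbr,ajmv}. Cut it by depth into $k$ slices. Within a slice, each gate expands into a sum of at most $S^D$ products of at most $D$ gates from below the slice, where $D\in O(m^{C/k})$. Nesting these expansions gives a formula of depth $2k$ and size $2^{O(m^{C/k}\log m)}$. Take $k>C/\epsilon$.
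\end{proof}

\section{Encoding long numbers in strings}\label{sec:encoding}

Both of our constructions must deliver numbers with polynomially many bits, exactly, to chosen positions. Uniform attention can count \citep{bhattamishra}, but one layer of it only yields fractions with $O(\log n)$ bits. We add up such fractions in a second layer and use the Chinese remainder theorem.

Fix $r\ge1$ and a finite set of labels. A symbol consists of an \emph{increment} in $\{-1,0,1\}^{r+4}$, a one-bit \emph{flag}, and a \emph{label}. Given a string, let $C_j\in\Z^{r+4}$ be the sum of the increments at positions $1,\ldots,j$. Let $C'_j$ consist of its first $r$ coordinates, and let
\[
R_t=\sum_{\substack{j\le t\\ j\text{ flagged}}}\frac{C'_j}{j}.
\]
Thus $C_j/j$ and $R_t/t$ are both prefix averages. The labels do not affect them, and we will assign labels as needed.

\begin{lemma}\label{lem:encoding}
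Let $E\ge1$ and $B\ge2$. Let $G=EB$, and let $Q$ be the product of the primes up to $B$. There are a length $n\in O(E^2B^3)$, positions $1<t_1<\cdots<t_E=n$, and positive integers $D_1,\ldots,D_E\le n^2Q$ divisible by $2GB$, with the following property. For any $Z_1,\ldots,Z_E\in\Z^r$ with entries of magnitude at most $Q$, there is a string of length $n$ such that
\begin{enumerate}[label=(\alph*)]
\item $R_{t_e}/t_e=Z_e/D_e$ for every $e\in[E]$, and
\item $\|C_j/j\|=1/(2G)$ at every flagged position $j$, and every $t_e$ is flagged.
\end{enumerate}
All of these can be computed in time polynomial in $E$ and $B$.
\end{lemma}

\begin{proof}
Let $\ell=2r(B+1)$, $\Lambda=2\ell G$ and $n=G\Lambda$. Flag the positions $g\Lambda$ for $g\in[G]$. Let $t_e=eB\Lambda$ and $D_e=\Lambda Qt_e$. We choose the counter values $c_g=C_{g\Lambda}$ first, and the increments afterwards.

\emph{Step 1.} Put $Z_0=0$. Fix $e\in[E]$ and one of the first $r$ coordinates, and let $z$ be that coordinate of $Z_e-Z_{e-1}$, so that $|z|\le2Q$. By the Chinese remainder theorem,
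\[
\frac zQ=z_0+\sum_{\text{prime }p\le B}\frac{z_p}{p}
\]
with integers $0\le z_p<p$ and $|z_0|\le B+2$. The indices $g$ with $(e-1)B<g\le eB$ include a multiple of each $p\le B$. Assign the term $z_p/p$ to one such multiple, and assign $z_0$ to $g=eB$. Let this coordinate of $c_g$ be $g$ times the sum of the terms assigned to $g$. It is an integer of magnitude at most $(2B+2)g$.

These $B$ flagged positions together add $z/(\Lambda Q)$ to this coordinate of $R$. Hence $R_{t_e}=Z_e/(\Lambda Q)$, which gives (a).

\emph{Step 2.} The squares of the first $r$ coordinates of $c_g$ sum to at most $(\ell g)^2$. Choose the last four coordinates so that $\|c_g\|=\ell g$. These numbers are polynomially bounded, so exhaustive search finds them. Then $\|c_g/(g\Lambda)\|=\ell/\Lambda=1/(2G)$, which gives (b).

\emph{Step 3.} Put $c_0=0$. In each coordinate, $c_{g-1}$ and $c_g$ differ by at most $2\ell G=\Lambda$. So the $\Lambda$ increments at positions $(g-1)\Lambda+1,\ldots,g\Lambda$ can be chosen to lead from one to the other.
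\end{proof}

By Chebyshev's bound, $Q\ge2^{\Omega(B)}$. So $B\in O(s)$ is enough for $s$-bit numbers.

\section{Layer normalization and sums of square roots}\label{sec:ssr}

Layer normalization computes a square root, but it does so after every sublayer and on the whole vector. This would distort the fractions of Section~\ref{sec:encoding} before they could be added. Part (b) of Lemma~\ref{lem:encoding} makes the distortion identical at all positions that matter.

\begin{lemma}\label{lem:norm}
There are a standard three-layer transformer $T$ with only uniform attention, and rational constants $\alpha,\beta>0$, with the following property. Let $w$ be a string from Lemma~\ref{lem:encoding} with $r=5$, in which exactly the positions $t_1,\ldots,t_E$ have the label $\star$. Then
\[
T(w)=\frac{\theta}{n}\sum_{e\in[E]}\frac{Z_{e,1}}{\sqrt{KD_e^2+\|Z_e\|^2}},
\qquad\text{where}\quad
K=(1+\beta)\Bigl(1+\frac1{4G^2}\Bigr)+\frac{\beta^2}{\alpha},
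\]
for some $\theta$ with $0<\theta\le(\alpha\beta)^{-1/2}$.
\end{lemma}

\begin{proof}
Following \citet{chiang-cholak}, we store every number together with its negation. All vectors then have the form $(x,-x)$ and mean zero, and we write only $x$. If $d$ is the width and $\kappa=2/d$, layer normalization is $N(x)=x/\sqrt{\kappa\|x\|^2+c}$. Consequently,
\begin{equation}\label{eq:twice}
N(N(x))=\frac{x}{\sqrt{\alpha\|x\|^2+\beta}},\qquad\text{where }\alpha=(1+c)\kappa,\quad\beta=c^2.
\end{equation}
Symbols are embedded as one-hot vectors. All other coordinates start at zero, and we call them \emph{fresh} until they are written to.

The FFNNs only perform \emph{conditional moves}. Suppose that the one-hot part has been scaled by $s>0$, and that a coordinate $y$ satisfies $|y|\le Cs$ for a constant $C$. Given a set $\Gamma$ of symbols, let $u$ be the sum of the one-hot coordinates outside $\Gamma$. Then
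\[
\ReLU(y-Cu)-\ReLU(-y-Cu)
\]
equals $y$ if the current symbol is in $\Gamma$, and $0$ otherwise. The FFNN subtracts this quantity from $y$ and adds it to a fresh coordinate. Such a move preserves the norm and commutes with positive scaling. So if $x$ is the vector just before the first normalization of a layer, the output of the layer is \eqref{eq:twice} with the moves applied.

\emph{Layer 1.} Attention writes $C_j/j$ to fresh coordinates. The entries of this vector have magnitude at most $1$. At flagged positions, the FFNN moves $C'_j/j$ to five fresh coordinates, which stay zero at all other positions. At every flagged position, the squared norm before normalization is $\nu=1+1/(4G^2)$. So all flagged positions are scaled by the same factor $\gamma=(\alpha\nu+\beta)^{-1/2}$.

\emph{Layer 2.} Attention averages those five coordinates and writes the result, $\gamma R_t/t$, to fresh coordinates. At positions labeled $\star$, the FFNN moves the first coordinate of this result to a fresh coordinate. The move is valid because the result is bounded by a constant, and the scale of the one-hot part after Layer 1 is bounded below by a positive constant.

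Write $z=Z_e/D_e$. At position $t_e$, the squared norm before normalization is $\gamma^2(\nu+\|z\|^2)$. So the moved coordinate ends up as
\[
\frac{\gamma z_1}{\sqrt{\alpha\gamma^2(\nu+\|z\|^2)+\beta}}
=\frac{z_1}{\sqrt{\alpha(\nu+\|z\|^2)+\beta(\alpha\nu+\beta)}}
=\frac{1}{\sqrt\alpha}\cdot\frac{Z_{e,1}}{\sqrt{KD_e^2+\|Z_e\|^2}}.
\]
At positions not labeled $\star$, it is zero.

\emph{Layer 3.} Attention averages this coordinate into a fresh one, which is the output, and the FFNN does nothing. By \eqref{eq:twice}, normalization multiplies the average by a factor in $(0,\beta^{-1/2}]$.
\end{proof}

\begin{theorem}\label{thm:ssr}
There is a standard three-layer transformer $T$, with only uniform attention, such that from any instance of $\SSR$ one can compute, in zero-error expected polynomial time, a string $w$ of polynomial length with
\[
T(w)=\mu\sum_{e\in[E]}\sigma_e\sqrt{a_e}\qquad\text{for some }\mu\in(0,1].
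\]
\end{theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:norm}. Let $s$ satisfy $E\le s$ and $a_e<2^s$ for all $e$. We may assume that $s$ exceeds any given constant. Choose $B\in O(s)$ so that $Q\ge2^{5s}$ and $B$ is a multiple of the denominators of $\beta$ and $\beta^2/\alpha$. Then $n\in O(s^5)$, and $KD_e^2$ is an integer because $2GB$ divides $D_e$. Let $M=4^s$.

Fix $e$ and drop the subscript. Let $A=a(M^2-a)$, so that $aM^2/2\le A\le aM^2$. Let $\rho$ be the least positive integer with $A\rho^2\ge KD^2$. Using Theorem~\ref{thm:known}(\ref{k:squares}), write
\[
A\rho^2-KD^2=y_1^2+y_2^2+y_3^2+y_4^2,
\]
and set $Z=(\sigma a\rho,y_1,y_2,y_3,y_4)$.

We check that these entries have magnitude at most $Q$. Since $\rho\le D\sqrt{K/A}+1$, $D\le n^2Q$, and $K$ is bounded by a constant,
\[
a\rho\le\frac{\sqrt{2Ka}}{M}\,D+a\le\sqrt{2K}\,2^{-3s/2}n^2Q+2^s\le Q.
\]
By the minimality of $\rho$,
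\[
A\rho^2-KD^2\le2A\rho\le2M^2\cdot a\rho\le2^{4s+1}Q\le Q^2.
\]
So Lemma~\ref{lem:encoding} applies. Finally, $KD^2+\|Z\|^2=A\rho^2+a^2\rho^2=aM^2\rho^2$. The $e$-th term in Lemma~\ref{lem:norm} is therefore $\sigma\sqrt a/M$, and $\mu=\theta/(nM)$, which is at most $1$ for large $s$.
\end{proof}

\begin{corollary}\label{cor:ssr}
Let $T$ be the transformer of Theorem~\ref{thm:ssr}.
\begin{enumerate}[label=(\alph*)]
\item If $\Lang(T)\in\PT$, then $\SSR\in\cls{ZPP}$, and the Euclidean traveling salesman problem is in $\cls{NP}$. If $\Lang(T)\in\PT/\poly$, then $\SSR\in\PT/\poly$.
\item If $T$ is well separated, then every nonzero signed sum of at most $s$ square roots of $s$-bit integers has magnitude at least $2^{-O(\poly(s))}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), compose the reduction with the algorithm or circuits for $\Lang(T)$. In the non-uniform case, the random bits can be fixed as advice. Comparing the length of a tour with an integer is an instance of $\SSR$, and $\cls{ZPP}\subseteq\cls{NP}\cap\cls{coNP}$. For (b), the sum has magnitude at least $|T(w)|$, and $T(w)\ne0$.
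\end{proof}

\begin{remark}\label{rem:promise}
Whether a signed sum of square roots equals zero can be decided in polynomial time \citep{blomer}. So (a) only needs an algorithm that finds the sign of $T(w)$ when $T(w)\ne0$.
\end{remark}

\section{Softmax and identity testing}\label{sec:pit}

We now turn to softsign $\SMAT$s, and show that they can evaluate constant-depth formulas exactly at certain transcendental points. There are two obstacles. A fixed transformer has only constantly many prefix sums in which to keep intermediate values. It also cannot amplify a small number by more than a constant factor, so it cannot undo the division by $t$ in an average. We handle the first by recomputing values in order to erase them, and the second by using identities in which all coefficients are tiny.

Call a quantity \emph{available} if it is a fixed rational affine function of the vector at the current position. Queries, keys, values and FFNNs can all read available quantities. In a fixed softsign $\SMAT$, each available quantity is bounded by a constant on all inputs, by induction on the layers.

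\begin{lemma}\label{lem:arith}
Let $x$ and $y$ be available. By adding layers, we can make $xy$ available. We can also make available a quantity that equals $x/y$ wherever $y\ge1/3$.
\end{lemma}

\begin{proof}
For $z\ge1$, we have $1/z=1-\softsign(z-1)$. After rescaling, this gives reciprocals on $[\eta,\infty)$ for any fixed rational $\eta>0$. Suppose $|x|\le C$, and let $z=x+C+1$. The classical identity
\[
z^2+z=\Bigl(\frac1z-\frac1{z+1}\Bigr)^{-1}
\]
takes only reciprocals of numbers bounded below by a positive constant, and it makes $x^2$ available. Then $xy=\frac14\bigl((x+y)^2-(x-y)^2\bigr)$ and $x/y=x\cdot(1/y)$.
\end{proof}

\begin{definition}
A \emph{fraction tree} of height $h\ge1$ is a rooted tree with all leaves at depth $h$. Every node $u$ except the root has rational parameters $\alpha_u$ and $\lambda_u$, and every leaf has a further rational parameter $a_u$. The \emph{value} of a leaf $u$ is $x_u=\exp a_u$, and the value of any other node $v$ is
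\[
x_v=\sum_{u\text{ a child of }v}\frac{\alpha_ux_u}{1+\lambda_ux_u}.
\]
The value of the tree is that of its root.
\end{definition}

\begin{lemma}\label{lem:tree}
For every $h$, there is a softsign $\SMAT$ $T$ such that the following holds for all sufficiently large $S$. Given a fraction tree of height $h$, size at most $S$ and value $x$, whose parameters have magnitude at most $S^{-16}$, one can compute in time $O(\poly(S))$ a string $w$ with $T(w)=x/|w|$.
\end{lemma}

\begin{proof}
By induction from the leaves, all values have magnitude at most $2$. So all denominators $1+\lambda_ux_u$ are at least $1/2$.

\emph{Step 1: the schedule.} We keep accumulators $A_1,\ldots,A_h$, initially zero. An \emph{event} $(\sigma,u)$ consists of a sign $\sigma$ and a non-root node $u$. If $u$ has height $k-1$, the event has \emph{level} $k$, and it adds $\sigma\alpha_ux_u/(1+\lambda_ux_u)$ to $A_k$. For a leaf $v$, let $\Load^\pm(v)$ be the empty sequence. For any other node $v$, let $\Load^\sigma(v)$ be the concatenation, over the children $u$ of $v$, of
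\[
\Load^+(u),\quad(\sigma,u),\quad\Load^-(u).
\]
By induction, if $v$ has height $k\ge1$, then $\Load^\sigma(v)$ adds $\sigma x_v$ to $A_k$ and has no net effect on the other accumulators.

The schedule is $\Load^+(\text{root})$. It has $E\le2^hS$ events, and it ends with $A_h=x$. Whenever an event $(\sigma,u)$ of level $k\ge2$ occurs, all earlier additions to $A_{k-1}$ have been undone, except those of the immediately preceding $\Load^+(u)$. So at that moment $A_{k-1}=x_u$.

\emph{Step 2: the parameters.} Apply Lemma~\ref{lem:encoding} with $r=6$, this $E$, and $B\in O(S)$ such that $Q\ge2^S$. Then $n\in O(S^5)$. Label position $t_e$ with the level of the $e$-th event. Give position $1$ a special label, and all other positions a blank label.

Suppose that the event at $t=t_e$ is $(\sigma,u)$. If $u$ is a leaf, let $t'=t-1$ and $a=a_u$. Otherwise, let $t'=t$ and $a=0$. We want to deliver to position $t$ the three numbers
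\[
a,\qquad\alpha'=\sigma t'\alpha_u,\qquad\lambda'=t'\lambda_u.
\]
Each is a fraction $p/q$ with $0<q\le Q$ and, for large $S$, $|p/q|\le nS^{-16}\le1/(2n^2)$. Choose $Z'\in\{0,\ldots,q-1\}$ so that $q$ divides $D_e+Z'$, and let $Z=p(D_e+Z')/q$. Since $D_e+Z'\le2n^2Q$, we have $|Z|\le Q$. Moreover,
\begin{equation}\label{eq:ratio}
\frac pq=\frac{Z/D_e}{1+Z'/D_e}.
\end{equation}
The three pairs $(Z,Z')$ form the vector $Z_e$.

\emph{Step 3: the transformer.} A uniform head computes $C_j/j$. We multiply this by the flag (Lemma~\ref{lem:arith}), and a second uniform head computes $R_t/t$. By \eqref{eq:ratio}, the numbers $a$, $\alpha'$ and $\lambda'$ are then available at every event position.

Next comes the only head that is not uniform. It has key dimension one. Its query is $a$, and its keys and values are both the indicator of the special label. At an event position $t$, it returns $\pi_t=e^a/(e^a+t-1)$. Here $1-\pi_t\ge1/3$, because $t\ge2$ and $e^a\le2$. So we can compute
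\[
X_0=\frac{\pi_t}{1-\pi_t}=\frac{e^a}{t-1}.
\]

For $k=1,\ldots,h$ in turn, compute $\alpha'X_{k-1}/(1+\lambda'X_{k-1})$, multiply it by the indicator of label $k$, and let $X_k$ be the prefix average of the result. We claim that $X_k=A_k/t$ at every position $t$, where $A_k$ includes all events up to $t$.

At a position without label $k$, the contribution is exactly zero, since multiplication is exact everywhere. At an event $(\sigma,u)$ of level $k$, we have $X_{k-1}=x_u/t'$. This holds by the formula for $X_0$ if $k=1$, and by induction and Step 1 if $k\ge2$. So the contribution is $\sigma\alpha_ux_u/(1+\lambda_ux_u)$, as required. The output is $X_h$, which at the last position is $x/n$.
\end{proof}

\begin{lemma}\label{lem:formula}
For every $\Delta$, there is an $h$ such that the following holds for all sufficiently large $s$. Let $F$ be a formula of depth at most $\Delta$ and size at most $s$, in $v\le s$ variables. Let $a_1,\ldots,a_v$ be rationals with at most $s^2$ bits and magnitude at most $2^{-s}$. Then one can compute, in time $O(\poly(s))$, a fraction tree of height $h$ whose parameters have magnitude at most $2^{-s}$ and whose value is $\mu F(e^{a_1},\ldots,e^{a_v})$ for some rational $\mu\in(0,1]$.
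\end{lemma}

\begin{proof}
Say that a tree \emph{represents} $x$ if its value is $\mu x$ for a known positive rational $\mu$, which we call its \emph{scale}. Single leaves represent $1$ and $e^{a_i}$. We give three ways of building further trees.

\emph{Linear combinations.} Suppose that trees with scales $\mu_i$ represent numbers $x_i$, and let $c_i$ be rationals. Join the trees under a new root, with $\lambda_i=0$ and $\alpha_i=\mu c_i/\mu_i$. Here $\mu\le1$ is a power of two, small enough that all $|\alpha_i|\le2^{-s}$. The new tree represents $\sum_ic_ix_i$. With a single child, this step just raises the height by one, so we can always equalize heights.

\emph{Powers.} Suppose that a tree has value $y$, and let $1\le k\le s$. Let $P(z)=\prod_{i\in[k]}(1+iz)$. By partial fractions,
\[
\frac1{P(z)}=\sum_{i\in[k]}\frac{c_i}{1+iz},\qquad c_i=\prod_{j\in[k]\setminus\{i\}}\frac{i}{i-j}.
\]
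Here $|c_i|\le k^k$, and setting $z=0$ gives $\sum_ic_i=1$. Let $\epsilon=2^{-s}(2k)^{-k-2}$. For each $j\in[k]$, join $k$ copies of the given tree under a node with value
\[
I_j=\sum_{i\in[k]}\frac{(\epsilon\,ijc_i)\,y}{1+(\epsilon^2ij)\,y}.
\]
Then $\epsilon I_j=1-1/P(\epsilon^2jy)$, and so $\epsilon I_j/(1-\epsilon I_j)=P(\epsilon^2jy)-1$. Join these $k$ nodes under a root with value
\[
\sum_{j\in[k]}(-1)^{k-j}\binom kj\frac{\epsilon I_j}{1-\epsilon I_j}
=\sum_{j=0}^k(-1)^{k-j}\binom kj\bigl(P(\epsilon^2jy)-1\bigr)
=(k!)^2\epsilon^{2k}y^k.
\]
The last equality holds because the sum is the $k$-th finite difference of a polynomial in $j$ of degree at most $k$, in which $j^k$ has coefficient $k!\,(\epsilon^2y)^k$. All the new parameters have magnitude at most $2^{-s}$. So if the given tree represents $x$, the new one represents $x^k$.

\emph{Products.} We use Newton's identities, as in \citet{shpilka}. Given $x_1,\ldots,x_k$, let $p_b=\sum_ix_i^b$. As formal power series in $t$,
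\[
\prod_{i\in[k]}(1+tx_i)=\exp\Bigl(\sum_{b\ge1}\frac{(-1)^{b-1}}{b}p_bt^b\Bigr).
\]
So $x_1\cdots x_k$ is the coefficient of $t^k$ in the polynomial
\[
\Phi(t)=\sum_{j\in[k]}\frac1{j!}\Bigl(\sum_{b\in[k]}\frac{(-1)^{b-1}}{b}p_bt^b\Bigr)^j.
\]
Since $\Phi$ has degree at most $k^2$, interpolation writes this coefficient as a rational linear combination of $\Phi(0),\ldots,\Phi(k^2)$. A product is therefore obtained by taking powers, linear combinations, powers, and a linear combination.

Apply these constructions to $F$ level by level, and end with a linear step so that the scale is at most $1$. The number of rounds depends only on $\Delta$. Each round increases the number of nodes and the lengths of the parameters at most polynomially. So the tree has size $O(\poly(s))$. For large $s$, all its values then have magnitude at most $2$, and no denominator vanishes.
\end{proof}

\begin{theorem}\label{thm:formula}
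For every $\Delta$, there is a softsign $\SMAT$ $T_\Delta$ with the following property. Given $s$, $F$ and $a_1,\ldots,a_v$ as in Lemma~\ref{lem:formula}, one can compute in time $O(\poly(s))$ a string $w$ with
\[
T_\Delta(w)=\mu\,F(e^{a_1},\ldots,e^{a_v})\qquad\text{for some rational }\mu\in(0,1].
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:formula} gives a tree of size at most $S\in O(\poly(s))$. For large $s$ we have $2^{-s}\le S^{-16}$, so Lemma~\ref{lem:tree} applies.
\end{proof}

\begin{corollary}\label{cor:pit}
Suppose that $\Lang(T)\in\PT$ for every softsign $\SMAT$ $T$. Then:
\begin{enumerate}[label=(\alph*)]
\item For every $\Delta$, PIT for formulas of depth $\Delta$ is in $\PT$.
\item $\cls{NEXP}\not\subseteq\PT/\poly$ or $\Per\notin\VP^0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We evaluate at a single irrational point, in the spirit of \citet{chen-kao}. Given $F$ in $v$ variables, let $s$ be a sufficiently large bound on the size of $F\times F$. Then $F$ has degree at most $s$. Let
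\[
\tau=2^{-s}(s+1)^{-v},\qquad a_i=(s+1)^{i-1}\tau.
\]
Substituting $\xi^{(s+1)^{i-1}}$ for the $i$-th variable sends distinct monomials of $F$ to distinct powers of $\xi$. The number $\xi=e^\tau$ is transcendental, by Hermite's theorem. So $F$ is a nonzero polynomial if and only if $F(e^{a_1},\ldots,e^{a_v})^2>0$. By Theorem~\ref{thm:formula}, this is one query to $\Lang(T_{\Delta+1})$.

(b) We follow \citet{ki}. Suppose that $\Per\in\VP^0$, and let $\epsilon>0$. By Theorem~\ref{thm:known}(\ref{k:depth}), a nondeterministic machine can guess formulas $F_1,\ldots,F_m$ of constant depth and size $2^{O(m^\epsilon)}$ for the permanents of orders $1,\ldots,m$. Using (a), it verifies that $F_1=x_{11}$ and that each later $F_k$ equals its expansion along the first row in terms of $F_{k-1}$. So permanents of $0$--$1$ matrices can be computed in nondeterministic time $2^{O(m^\epsilon)}$, for every $\epsilon>0$. If also $\cls{NEXP}\subseteq\PT/\poly$, then Theorem~\ref{thm:known}(\ref{k:nexp}) gives $\cls{NEXP}\subseteq\cls{NTIME}(2^n)$. This contradicts the nondeterministic time hierarchy theorem.
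\end{proof}

\section{Margins and the permanent}\label{sec:permanent}

The natural way to remove the margin condition is to prove that a nonzero output can never be too small. We show that if the permanent is easy, then some softsign $\SMAT$ does have nonzero outputs that are too small.

For this we need a polynomial that has short coefficients and is extremely small just below $1$. A counting argument produces such polynomials, but it gives no way to compute their coefficients. We use the following products instead. The bound in the lemma is that of \citet{belov}, and the passage from cosine sums to products is standard \citep[see][]{odlyzko}. We include a proof because we need the product to have a short description.

\begin{lemma}\label{lem:bk}
Let $m\ge2$, $H=2^m$ and $J=2^{12}m^3$. There are $N_1,\ldots,N_J\in\{0,\ldots,H-1\}$, at least one of which is at least $H/2$, such that every coefficient of
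\[
P_m(z)=\prod_{j\in[J]}\prod_{k=1}^{N_j}(1-z^k)
\]
has magnitude at most $2(JH)^{J/2}\in2^{O(m^4)}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We choose the $N_j$ so that
\begin{equation}\label{eq:sines}
\sum_{j\in[J]}\sin\bigl((2N_j+1)\phi\bigr)\ge0\qquad\text{for all }\phi\in[0,\pi/2].
\end{equation}
For $\phi\le\pi/(2H)$, every term is nonnegative. So let $\phi\in[\pi/(2H),\pi/2]$, where $\sin\phi\ge1/H$. We use the Fourier series
\[
\sum_{N\ge0}\frac{\sin((2N+1)\phi)}{2N+1}=\frac\pi4.
\]
Any sum of consecutive numerators has magnitude at most $1/\sin\phi$. By partial summation, the terms with $N\ge H$ therefore contribute at most $H/(2H+1)<1/2$ in magnitude. Hence the terms with $N<H$ sum to more than $1/4$.

Draw the $N_j$ independently from $\{0,\ldots,H-1\}$, with probabilities proportional to $1/(2N+1)$. The normalizing constant is at most $2m$, so each term of \eqref{eq:sines} has expectation at least $1/(8m)$. By Hoeffding's inequality, for fixed $\phi$, the average of the terms falls below $1/(16m)$ with probability at most $\exp(-J/(512m^2))=e^{-8m}$.

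Take a grid in the interval with spacing at most $1/(32mH)$ and at most $52mH$ points. The probability that the average falls below $1/(16m)$ at some grid point is at most $52mHe^{-8m}<1/2$. If this does not happen, then \eqref{eq:sines} holds, because the average is $2H$-Lipschitz in $\phi$.

Each $N_j$ is at least $H/2$ with probability at least $1/(8m)$. So the probability that none is that large is also less than $1/2$. Fix a choice that avoids both failures.

\emph{Step 2.} The Dirichlet kernel satisfies $\frac12+\sum_{k=1}^N\cos2k\phi=\sin((2N+1)\phi)/(2\sin\phi)$. Together with symmetry and continuity, \eqref{eq:sines} gives
\begin{equation}\label{eq:cosines}
\sum_{j\in[J]}\sum_{k=1}^{N_j}\cos k\theta\ge-\frac J2\qquad\text{for all real }\theta.
\end{equation}
Let $M=\sum_jN_j$, so that $2\le M\le JH$, and let $\rho=1-1/M$. For any $\zeta$ on the unit circle, $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2$. Hence $|1-\zeta|\le\rho^{-1/2}|1-\rho\zeta|$. Also, $\ln|1-\rho e^{\mathrm{i}\psi}|=-\sum_{r\ge1}\rho^r\cos(r\psi)/r$. Applying \eqref{eq:cosines} at each $r\theta$, we get
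\[
|P_m(e^{\mathrm{i}\theta})|\le\rho^{-M/2}\exp\Bigl(\frac J2\sum_{r\ge1}\frac{\rho^r}{r}\Bigr)=\rho^{-M/2}M^{J/2}\le2(JH)^{J/2}.
\]
Every coefficient of a polynomial is bounded by its maximum on the unit circle.
\end{proof}

The degree of $P_m$ is at most $JH^2$. Choose $v\in O(m)$ with $2^v>JH^2$, and write $P_m(z)=\sum_{d<2^v}c_dz^d$. Let $d_0,\ldots,d_{v-1}$ be the bits of $d$, and define
\[
f_m(y_0,\ldots,y_{v-1})=\sum_{d<2^v}c_d\prod_{i<v}y_i^{d_i}.
\]
Then $f_m(z,z^2,z^4,\ldots,z^{2^{v-1}})=P_m(z)$.

\begin{lemma}\label{lem:vp}
If $\Per\in\VP^0$, then $(2^{p(m)}f_m)\in\VP^0$ for some polynomially bounded $p$.
\end{lemma}

\begin{proof}
Choose $b\in O(m^4)$ so that $|c_d|<2^{b-1}$ for all $d$. The integer
\[
A=\prod_{j\in[J]}\prod_{k=1}^{N_j}(1-2^{bk})+\sum_{d<2^v}2^{b-1}2^{bd}
\]
has $c_d+2^{b-1}$ as its $d$-th digit in base $2^b$. Regard $N_1,\ldots,N_J$ (in binary) and $b$ and $v$ (in unary) as an input, whose length is polynomial in $m$. The signs and bits of the individual factors and summands can be computed in polynomial time. So by Theorem~\ref{thm:known}(\ref{k:scale}), the bits of $A$ can be computed in $\CH$, and by Theorem~\ref{thm:known}(\ref{k:collapse}), they have polynomial-size circuits. Hardwiring this input gives polynomial-size circuits for $d\mapsto c_d$. Now apply Theorem~\ref{thm:known}(\ref{k:criterion}).
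\end{proof}

\begin{theorem}\label{thm:permanent}
If every softsign $\SMAT$ is well separated, then $\Per\notin\VP^0$.
\end{theorem}

\begin{proof}
Suppose that $\Per\in\VP^0$. By Lemma~\ref{lem:vp} and Theorem~\ref{thm:known}(\ref{k:depth}), there is a $\Delta$ such that $2^{p(m)}f_m$ has a formula of depth $\Delta$ and size at most $s\in2^{O(\sqrt m)}$. We may assume that $s\ge v$. Let $\tau=2^{-s-v}$, and let $a_i=-2^i\tau$ for $0\le i<v$.

For large $m$, Theorem~\ref{thm:formula} gives a string $w_m$ of length $n_m\in2^{O(\sqrt m)}$ with
\[
T_\Delta(w_m)=\mu\,2^{p(m)}P_m(e^{-\tau}),\qquad0<\mu\le1.
\]
Every factor of $P_m(e^{-\tau})$ satisfies $0<1-e^{-k\tau}\le k\tau\le1/2$, and there are at least $2^{m-1}$ factors. Therefore
\[
0<T_\Delta(w_m)\le2^{p(m)-2^{m-1}}.
\]
But for every fixed $k$, we have $kn_m^k\in2^{O(\sqrt m)}$, which is eventually less than $2^{m-1}-p(m)$. So the single transformer $T_\Delta$ is not well separated.
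\end{proof}

\begin{remark}
The transformer $T_\Delta$ has just one head that is not uniform. Without it, every activation would be a rational number with polynomially many bits, by the argument that \citet{chiang} gives for $\AHAT$s, and the transformer would be well separated. So one softmax head separates a case with an elementary proof from a case that implies the constant-free Valiant conjecture.
\end{remark}

\section{Limitations and Conclusions}\label{sec:limits}

We have not decided whether exact transformers are in $\TC^0$. It is consistent with everything above that $\SSR$ and constant-depth PIT are easy, that the permanent is hard, and that all the transformers considered here are well separated. What we have shown is that a proof of the corresponding upper bounds would have to establish these other statements along the way.

Only the results of Section~\ref{sec:ssr} concern the original architecture. Sections~\ref{sec:pit} and~\ref{sec:permanent} need exact multiplication and division, which we obtained from softsign. Lemma~\ref{lem:arith} fails for ReLUs with layer normalization. On some subinterval of any interval, a position-wise network of that kind agrees with a function that is analytic on the whole real line and grows at most linearly, so it cannot compute $x^2$. For standard transformers, those two sections therefore only constrain proof methods that would also apply to softsign. Whether Theorem~\ref{thm:permanent} holds for standard transformers is open.

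Our transformers output zero on some strings, so they are not recognizers in the strict sense of \citet{chiang}. Corollary~\ref{cor:ssr} and Theorem~\ref{thm:permanent} depend only on strings with nonzero output (see Remark~\ref{rem:promise}), whereas Corollary~\ref{cor:pit} does distinguish zero from positive outputs. Also, the inputs are artificial encodings and the outputs are far too small to observe, so nothing here bears on trained models.

Nevertheless, these results explain why the known $\TC^0$ upper bounds stop where they do. A margin condition is what allows such bounds to be proved without also solving the sum-of-square-roots problem.

\end{document}
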